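# A short proof that Jeffreys' prior is asymptotically least favorable for smooth families on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarke and Barron (1994) found the relative entropy risk of Bayes mixtures, the Bayes risk, and the minimax and maximin risks up to $o(1)$, for independent samples from a smooth family with a compact parameter set. They deduced that Jeffreys' prior is asymptotically least favorable. We give a short, self-contained proof of their full theorem, including its uniform expansion. We assume only that the family is identifiable and once continuously differentiable, with nonsingular Fisher information and a locally bounded score moment of some order above two. The main step is a change of measure that turns an elementary lower bound on the mixture density into an upper bound. Dominated convergence then gives the expansion. The proof uses no tests, no discretization of the parameter set, and no second derivatives.

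*AMS Subject Classification:* Primary 62C10, 62C20; secondary 62F12, 62F15.

*Key words:* Jeffreys' prior; minimax risk; relative entropy; Hellinger affinity; change of measure.

## 1. Introduction

One way to select a prior is to ask which prior makes the data most informative about the parameter. Bernardo (1979) measured this by Shannon's mutual information. He argued heuristically that, for smooth families and large samples, the answer is the prior of Jeffreys (1961). Clarke and Barron (1994, Theorem 1) proved this for compact parameter sets, and their theorem also determines the minimax redundancy of universal coding up to $o(1)$. The purpose of this paper is to simplify its proof.

Let $\{p_\theta:\theta\in\Omega\}$, $\Omega\subset\mathbb R^d$, be probability densities with respect to a $\sigma$-finite measure $\lambda$. Write $p_\theta^n$, $P_\theta^n$ and $E_\theta$ for the density, law and expectation of $n$ independent observations. A prior density $w$ has mixture $m_n^w=\int p_t^n\,w(t)\,dt$. With $D(p\|q)=\int p\log(p/q)$, its risk and Bayes risk are

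$$R_n(\theta,w)=D(p_\theta^n\|m_n^w),\qquad R_n(w)=\int R_n(\theta,w)\,w(\theta)\,d\theta .$$

The same notation applies to a prior $W$ without a density. For a compact set $K$ in the interior of $\Omega$, the minimax and maximin risks are

$$R_n=\inf_{q_n}\sup_{\theta\in K}D(p_\theta^n\|q_n),\qquad R_n^*=\sup_W R_n(W),$$

where $q_n$ ranges over all densities for the sample and $W$ over all priors on $K$. The theorem rests on the expansion

$$R_n(\theta,w)=\frac d2\log\frac n{2\pi e}+\log\frac{\sqrt{\det I(\theta)}}{w(\theta)}+o(1),\tag{1.1}$$

in which $I(\theta)$ is the Fisher information. Under the conditions of Section 2, it holds uniformly on compact subsets of the interior of $K$.

A Gaussian approximation to the likelihood readily suggests (1.1). The difficulty is to carry that approximation through an integral over the parameter, a logarithm, and an expectation. Clarke and Barron (1994) start from two remainder inequalities proved in Clarke and Barron (1990). These involve three exceptional events, whose probabilities are shown to be uniformly $O(1/n)$. One of the three bounds requires exponentially consistent tests, which are built from a metric on probability measures and Hoeffding's inequality. Takeuchi and Barron (2024) develop the Laplace method further for worst-case regret.

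Other methods give parts of the theorem. Ibragimov and Hasminskii (1973) and Efroimovich (1980) treat the Bayes risk. Efroimovich's inequality, which Aras et al. (2019) derive from the logarithmic Sobolev inequality, bounds that risk from one side. Haussler and Opper (1997) use Hellinger affinities to obtain bounds that identify the leading term of (1.1).

The closest antecedent of our argument is the theory of Bayes estimators in Ibragimov and Hasminskii (1981, Chapter I, Sections 5 and 10). From it we take the use of the rescaled likelihood ratio together with two Hellinger bounds, and our Lemma 2 is a version of their lower-tail estimate for the integrated likelihood ratio. To control the contribution of distant parameters, they use a separate argument that divides the parameter set into shells and the shells into small cells.

Our observation, Lemma 3, is that no separate argument is needed. The contribution of a distant point $t$ under $P_\theta^n$ can be written as an expectation under $P_t^n$. The lower-tail estimate, now applied at $t$, bounds it by one use of the Cauchy–Schwarz inequality. We do not know of an earlier use of this step. A related idea appears in Hoffmann et al. (2015), who bound posterior tails for finitely supported priors by pairing distant support points with nearby ones. The final passage from (1.1) to the minimax risk, by slightly enlarging $K$, is that of Clarke and Barron (1994).

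Section 2 states the theorem and a classical lemma on smooth families. Section 3 proves the theorem, and Section 4 proves the classical lemma. Section 5 comments on what the argument shows.

## 2. Conditions and statement of the main result

Let $U$ be the interior of $\Omega$, and fix a nonempty compact set $K\subset U$. The score is $\ell_\theta=\nabla_\theta p_\theta/p_\theta$, taken to be zero where $p_\theta=0$.

**Condition 1.** For almost every $x$, the map $\theta\mapsto p_\theta(x)$ is continuously differentiable on $U$. For some $\xi>0$, $E_\theta|\ell_\theta|^{2+\xi}$ is bounded on compact subsets of $U$.

**Condition 2.** The matrix $I(\theta)=E_\theta\,\ell_\theta\ell_\theta^\top$ is positive definite for $\theta\in U$.

**Condition 3.** Distinct parameters give distinct distributions.

**Condition 4.** The prior density $w$ vanishes off $K$. Its restriction to $K$ is continuous, and it is positive in the interior of $K$.

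Put

$$\gamma_n=\frac d2\log\frac n{2\pi e},\qquad c=\int_K\sqrt{\det I(\theta)}\,d\theta .$$

**Theorem 1.** *Assume Conditions 1–3.*

(i) *If $w$ satisfies Condition 4, then for every compact $K_0$ in the interior of $K$,*

$$\lim_{n\to\infty}\sup_{\theta\in K_0}\left|R_n(\theta,w)-\gamma_n-\log\frac{\sqrt{\det I(\theta)}}{w(\theta)}\right|=0.\tag{2.1}$$

*Moreover,*

$$\lim_{n\to\infty}[R_n(w)-\gamma_n]=\int_K w(\theta)\log\frac{\sqrt{\det I(\theta)}}{w(\theta)}\,d\theta.\tag{2.2}$$

(ii) *With the convention $\log 0=-\infty$,*

$$\lim_{n\to\infty}[R_n-\gamma_n]=\lim_{n\to\infty}[R_n^*-\gamma_n]=\log c.\tag{2.3}$$

(iii) *If $K$ has positive Lebesgue measure, Jeffreys' prior $w^*=1_K\sqrt{\det I}/c$ satisfies*

$$\lim_{n\to\infty}[R_n(w^*)-\gamma_n]=\log c.\tag{2.4}$$

*No other prior distribution satisfying Condition 4 attains this limit. Every sequence of priors $W_n$ on $K$, discrete or not, has $\limsup_n[R_n(W_n)-\gamma_n]\le\log c$.*

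**Remark.** These are all the conclusions of Theorem 1 of Clarke and Barron (1994). (Their display (2.2) prints $K$ under the supremum, but their text specifies $K_0$.) Each condition above is implied by their condition with the same number. We omit their assumptions on second derivatives, on the equality of two information matrices, and on the topology of the sample space.

Conditions 1–3 enter only through the following classical facts. They concern the family alone and involve no prior or mixture.

**Lemma 1.** *Under Conditions 1–3, $I(\theta)$ is continuous on $U$, and the following hold.*

(a) *For each compact $T\subset U$ there are $a>0$ and $b\ge1$ such that, for all $n$, all $\theta,t\in T$ and all events $A$,*

$$|P_t^n(A)-P_\theta^n(A)|\le b\sqrt n\,|t-\theta|,\tag{2.5}$$

$$\int\sqrt{p_t^n\,p_\theta^n}\;d\lambda^n\le e^{-an|t-\theta|^2}.\tag{2.6}$$

(b) *Let $\theta_n\to\theta_0\in U$ and $S_n=n^{-1/2}\sum_{i=1}^n\ell_{\theta_n}(X_i)$. Under $P_{\theta_n}^n$, $S_n$ converges in law to $N(0,I(\theta_0))$, and for each fixed $h\in\mathbb R^d$,*

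$$\log\frac{p^n_{\theta_n+h/\sqrt n}}{p^n_{\theta_n}}=h^\top S_n-\tfrac12h^\top I(\theta_0)h+o_P(1).\tag{2.7}$$

The plan is to exponentiate (2.7), integrate over $h$, and take the expected logarithm. The integration needs a dominating function, and the expectation needs uniform integrability. Lemmas 2 and 3 supply both.

## 3. Proof of Theorem 1

Let $T\subset U$ be compact, with $a$ and $b$ as in Lemma 1. For a bounded measurable $v\ge0$ that vanishes off $T$, define

$$Z_n^v(\theta)=n^{d/2}\int_T\frac{p_t^n}{p_\theta^n}\,v(t)\,dt .$$

When $v$ is a probability density,

$$R_n(\theta,v)=\tfrac d2\log n-E_\theta\log Z_n^v(\theta).\tag{3.1}$$

For $\kappa>0$, call $v$ *$\kappa$-thick at $\theta$* if $\int_{|t-\theta|\le r}v(t)\,dt\ge\kappa r^d$ for $0<r\le1$. Set $\beta=1/(4d)$. Constants denoted by $C$ may change from line to line, but do not depend on $n$ or on the parameter points.

**Lemma 2.** *If $v$ is $\kappa$-thick at $\theta\in T$, then for all $n$,*

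$$E_\theta\,Z_n^v(\theta)^{-2\beta}\le1+2b(2/\kappa)^{1/d}.$$

**Proof.** Fix $\varepsilon>0$. Let $A=\{n^{d/2}m_n^v\le\varepsilon p_\theta^n\}$ and $\alpha=P_\theta^n(A)$. By (2.5), $P_t^n(A)\ge\alpha/2$ for every $t\in T$ within distance $\alpha/(2b\sqrt n)$ of $\theta$. Integrating the inequality that defines $A$ over $A$ gives

$$\varepsilon\alpha\ \ge\ n^{d/2}\int_T P_t^n(A)\,v(t)\,dt\ \ge\ \kappa\Big(\frac\alpha{2b}\Big)^d\,\frac\alpha2 .$$

Hence $\alpha\le2b(2\varepsilon/\kappa)^{1/d}$. With $\varepsilon=y^{-2d}$ this reads

$$P_\theta^n\big(Z_n^v(\theta)^{-2\beta}\ge y\big)\le2b(2/\kappa)^{1/d}\,y^{-2}.$$

Integrate over $y\ge1$. □

Write $\bar Z_n(\theta)$ for $Z_n^v(\theta)$ with $v=1_T$. The next lemma is the main step.

**Lemma 3.** *Suppose that $1_T$ is $\kappa$-thick at every point of $T$. Then for all $n$ and all $\theta,t\in T$,*

$$E_\theta\Big[\frac{p_t^n}{p_\theta^n}\,\bar Z_n(\theta)^{-\beta}\Big]\le Ce^{-2a\beta n|t-\theta|^2},\tag{3.2}$$

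$$E_\theta\,\bar Z_n(\theta)^{1-\beta}\le C.\tag{3.3}$$

**Proof.** Where both densities are positive, $\bar Z_n(\theta)=(p_t^n/p_\theta^n)\bar Z_n(t)$. Changing the measure from $P_\theta^n$ to $P_t^n$ and applying the Cauchy–Schwarz inequality, we get

$$E_\theta\Big[\frac{p_t^n}{p_\theta^n}\,\bar Z_n(\theta)^{-\beta}\Big]
=E_t\Big[\Big(\frac{p_\theta^n}{p_t^n}\Big)^{\beta}\bar Z_n(t)^{-\beta}\Big]
\le\Big[E_t\Big(\frac{p_\theta^n}{p_t^n}\Big)^{2\beta}\Big]^{1/2}\Big[E_t\,\bar Z_n(t)^{-2\beta}\Big]^{1/2}.$$

Both sides of the equality are integrals over $\{p_\theta^np_t^n>0\}$, so no common support is needed.

The last factor is bounded by Lemma 2, applied at $t$. Since $4\beta\le1$, Jensen's inequality bounds the other factor by $\big(\int\sqrt{p_\theta^np_t^n}\big)^{2\beta}$. Now (2.6) gives (3.2). Multiplying (3.2) by $n^{d/2}$ and integrating over $t\in T$ gives (3.3). □

**Proposition 1.** *Assume Conditions 1–3. Let $v$ be a bounded probability density that vanishes off a compact set $F\subset U$. Let $K_0$ be a compact set at each point of which $v$ is continuous and positive. Then (2.1) holds with $v$ in place of $w$.*

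**Proof.** Let $T$ be the closed $\rho$-neighborhood of $F$, with $0<\rho\le1/2$ so small that $T\subset U$. Each $t\in T$ lies in a closed ball of radius $\rho$ contained in $T$. Shrinking this ball toward $t$ by the factor $r$ shows that $1_T$ is $\kappa$-thick at $t$, where $\kappa$ is the volume of the ball. Thus Lemma 3 applies. Also, $v$ is bounded away from zero on a neighborhood of $K_0$, so it is $\kappa'$-thick throughout $K_0$ for some $\kappa'>0$.

The set $K_0$ is compact and $\log(\sqrt{\det I}/v)$ is continuous on it. It therefore suffices to prove the expansion along an arbitrary convergent sequence $\theta_n\to\theta_0$ in $K_0$. We work under $P_{\theta_n}^n$ and write $I=I(\theta_0)$, $Z_n=Z_n^v(\theta_n)$ and $\bar Z_n=\bar Z_n(\theta_n)$.

Since $Z_n\le\|v\|_\infty\bar Z_n$, Lemma 2 and (3.3) give

$$E(\log Z_n)^2\le C\,E\big[Z_n^{-2\beta}+Z_n^{1-\beta}\big]\le C.\tag{3.4}$$

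So $\log Z_n$ is uniformly integrable, and it remains to find its limit in law.

For $h\in\mathbb R^d$ put $t_n=\theta_n+h/\sqrt n$ and

$$L_n(h)=\frac{p_{t_n}^n}{p_{\theta_n}^n},\qquad G_n(h)=\exp\big(h^\top S_n-\tfrac12h^\top Ih\big),$$

with $L_n(h)=0$ if $t_n\notin T$. Then $Z_n=\int v(t_n)L_n(h)\,dh$.

For fixed $h$, we have $t_n\in T$ for large $n$. By Lemma 1(b), $L_n(h)-G_n(h)\to0$ in probability, and $L_n(h)$ converges in law to a lognormal variable $L$ of mean one. Since $EL_n(h)\le1$,

$$\limsup_n E\big(L_n(h)-k\big)^+\le1-E\min(L,k)\to0\qquad(k\to\infty).$$

Hence $L_n(h)$ is uniformly integrable.

Fix $M>0$, let $A_n=\{|S_n|\le M,\ \bar Z_n\le M\}$, and set

$$f_n(h)=E\Big[1_{A_n}\big|v(t_n)L_n(h)-v(\theta_0)G_n(h)\big|\Big].$$

As $G_n(h)\le e^{M|h|}$ on $A_n$, the preceding paragraph shows that $f_n(h)\to0$ for each $h$. As $1_{A_n}\le M^\beta\bar Z_n^{-\beta}$, inequality (3.2) gives

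$$f_n(h)\le CM^\beta e^{-2a\beta|h|^2}+Ce^{M|h|-h^\top Ih/2}.$$

By dominated convergence, $\int f_n(h)\,dh\to0$.

The sequences $S_n$ and $\bar Z_n$ are tight, by Lemma 1(b) and (3.3). So the probability of $A_n^c$ is uniformly small when $M$ is large, and we conclude that

$$Z_n=v(\theta_0)\int G_n(h)\,dh+o_P(1)=\frac{(2\pi)^{d/2}v(\theta_0)}{\sqrt{\det I}}\exp\big(\tfrac12S_n^\top I^{-1}S_n\big)+o_P(1).$$

Thus $\log Z_n$ converges in law to

$$\frac d2\log2\pi+\log\frac{v(\theta_0)}{\sqrt{\det I}}+\frac12\chi_d^2 .$$

By (3.4) the expectations converge as well. Since $E\chi_d^2=d$, substitution in (3.1) gives the result. □

**Proof of Theorem 1.** Taking $v=w$ in Proposition 1 proves (2.1).

For the rest, let $K_\rho$ be the closed $\rho$-neighborhood of $K$, with $\rho>0$ so small that $K_\rho\subset U$. For any prior $W$ and any density $q_n$, the chain rule for relative entropy gives

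$$\int D(p_\theta^n\|q_n)\,W(d\theta)=R_n(W)+D(m_n^W\|q_n).\tag{3.5}$$

To prove (2.2), extend $w|_K$ to a continuous function $\tilde w\ge0$ on $\mathbb R^d$ by Tietze's theorem. Put

$$z_\rho=\int_{K_\rho}(\tilde w+\rho)\,d\theta,\qquad v=1_{K_\rho}\,(\tilde w+\rho)/z_\rho .$$

Proposition 1 applies to $v$ with $K_0=K$. Averaging its conclusion against $w$ and using (3.5), we obtain

$$R_n(w)-\gamma_n=\int_Kw\log\frac{\sqrt{\det I}}w\,d\theta+D(w\|v)-D(m_n^w\|m_n^v)+o(1).$$

Since $w\le z_\rho v$, both divergences lie in $[0,\log z_\rho]$. Since $z_\rho\to1$ as $\rho\downarrow0$, (2.2) follows.

Next let $c_\rho=\int_{K_\rho}\sqrt{\det I}\,d\theta$ and $v_\rho=1_{K_\rho}\sqrt{\det I}/c_\rho$. By (3.5) and Proposition 1,

$$R_n^*\le R_n\le\sup_{\theta\in K}R_n(\theta,v_\rho)=\gamma_n+\log c_\rho+o(1),$$

and $c_\rho\downarrow c$ as $\rho\downarrow0$. If $c=0$, this proves (2.3). If $c>0$, then $w^*$ satisfies Condition 4, and (2.2) gives the matching lower bound

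$$R_n^*\ge R_n(w^*)=\gamma_n+\log c+o(1).$$

This proves (2.3) and (2.4). The claim about sequences of priors follows from $R_n(W_n)\le R_n^*$. Finally, the limit in (2.2) equals $\log c-D(w\|w^*)$, which is less than $\log c$ unless $w=w^*$ almost everywhere. □

## 4. Proof of Lemma 1

This is the standard theory of differentiability in quadratic mean, due to Le Cam (1970); see also van der Vaart (1998, Theorem 7.2 and Lemma 7.6) and Bickel et al. (1993, Section 2.1). We include the proof so that the required uniformity can be checked. Write $s_\theta=\sqrt{p_\theta}$ and $\dot s_\theta=\frac12\ell_\theta s_\theta$, and let $\|\cdot\|$ be the norm of $L^2(\lambda)$.

We first show that $\dot s_\theta$ is continuous in $L^2$. Let $\ell_\theta^{(k)}$ be the projection of $\ell_\theta$ onto the ball of radius $k$ about the origin. The function $\ell_\theta^{(k)}s_\theta$ is bounded in norm by $ks_\theta$, so it is continuous in $\theta$ for almost every $x$, even at zeros of $p_\theta$. The bound $ks_\theta$ is continuous in $L^2$ by Scheffé's theorem. Hence $\ell_\theta^{(k)}s_\theta$ is continuous in $L^2$, by dominated convergence with a varying bound. Moreover,

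$$\|2\dot s_\theta-\ell_\theta^{(k)}s_\theta\|^2\le k^{-\xi}E_\theta|\ell_\theta|^{2+\xi},$$

which tends to zero locally uniformly as $k\to\infty$. So $\dot s_\theta$ is continuous in $L^2$, and $I(\theta)=4\int\dot s_\theta\dot s_\theta^\top\,d\lambda$ is continuous.

Since $\nabla p_\theta=0$ wherever $p_\theta=0$, the gradient of $\sqrt{p_\theta+\varepsilon}$ is $\dot s_\theta\sqrt{p_\theta/(p_\theta+\varepsilon)}$. Integrate it along a segment in $U$ and let $\varepsilon\downarrow0$. By Tonelli's theorem, $|\dot s|$ is integrable along the segment for almost every $x$, so

$$s_{\theta+u}-s_\theta=\int_0^1u^\top\dot s_{\theta+ru}\,dr\quad\text{a.e.}$$

The continuity of $\dot s$ in $L^2$ now gives, uniformly for $\theta$ in compact subsets of $U$,

$$\|s_{\theta+u}-s_\theta-u^\top\dot s_\theta\|=o(|u|).\tag{4.1}$$

Differentiating $\|s_\theta\|^2=1$ shows that $E_\theta\ell_\theta=0$.

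For (a), consider the ratio $\|s_t-s_\theta\|/|t-\theta|$ for distinct $t,\theta\in T$. By (4.1) and Condition 2, it lies between two positive constants when $|t-\theta|$ is less than some $\delta>0$. On the compact set where $|t-\theta|\ge\delta$, it is continuous, and it is positive by Condition 3. So it lies between two positive constants throughout. The affinity of the product densities is

$$H=\int\sqrt{p_t^np_\theta^n}\,d\lambda^n=\big(1-\tfrac12\|s_t-s_\theta\|^2\big)^n\le e^{-n\|s_t-s_\theta\|^2/2},$$

which gives (2.6). The Cauchy–Schwarz inequality yields

$$|P_t^n(A)-P_\theta^n(A)|\le\sqrt{1-H^2}\le\sqrt n\,\|s_t-s_\theta\|,$$

which gives (2.5).

For (b), the convergence of $S_n$ follows from Lyapunov's central limit theorem. Put $\sigma^2=h^\top I(\theta_0)h$, $t_n=\theta_n+h/\sqrt n$, and

$$Y_i=\frac{s_{t_n}(X_i)}{s_{\theta_n}(X_i)}-1,\qquad V_i=\frac{h^\top\ell_{\theta_n}(X_i)}{2\sqrt n}.$$

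By (4.1),

$$\sum_iE(Y_i-V_i)^2\to0,\qquad\sum_iEY_i=-\frac n2\|s_{t_n}-s_{\theta_n}\|^2\to-\frac{\sigma^2}8.\tag{4.2}$$

Since $EV_i=0$, Chebyshev's inequality gives $\sum_iY_i=\frac12h^\top S_n-\sigma^2/8+o_P(1)$.

The bounded moment of order $2+\xi$ gives $\sum_iV_i^2\to\sigma^2/4$ in probability by the weak law for triangular arrays, and $\max_i|V_i|\to0$ in probability by Markov's inequality. By the first part of (4.2), both statements also hold for the $Y_i$. Therefore

$$\log\frac{p_{t_n}^n}{p_{\theta_n}^n}=2\sum_i\log(1+Y_i)=2\sum_iY_i-(1+o_P(1))\sum_iY_i^2=h^\top S_n-\frac{\sigma^2}2+o_P(1).\qquad\square$$

## 5. Interpretations of the argument

### 5.1. Fluctuations of the code length

Apart from rounding, $\log(p_\theta^n/m_n^w)$ is the extra code length incurred by using the mixture when $p_\theta$ is the source. It equals $\frac d2\log n-\log Z_n^w(\theta)$. Under Conditions 1–4, Lemma 2 says that its excess over $\frac d2\log n$ has an exponential tail, and (3.3) says the same of its shortfall. Both bounds are uniform in $n$ and on compact subsets of the interior of $K$. Any sequence of events with vanishing probability therefore makes a vanishing contribution to the centered risk. This is why the proof needs no rates for exceptional events.

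### 5.2. Families with moving support

The proof never uses the relative entropy between two members of the family, and that quantity may be infinite. Consider

$$p_\theta(x)=\tfrac{35}{32}\big(1-(x-\theta)^2\big)_+^3,\qquad\theta\in\mathbb R.$$

On the support, the score is $6(x-\theta)/(1-(x-\theta)^2)$. Its third absolute moment is finite and does not depend on $\theta$, so Conditions 1–3 hold and Theorem 1 applies. Yet $D(p_\theta\|p_t)=\infty$ whenever $t\ne\theta$, so this family falls outside the conditions of Clarke and Barron (1994).

## References

Aras, E., K.-Y. Lee, A. Pananjady and T.A. Courtade (2019). A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.

Bernardo, J.M. (1979). Reference posterior distributions for Bayesian inference. *J. Roy. Statist. Soc. Ser. B* **41**, 113–147.

Bickel, P.J., C.A.J. Klaassen, Y. Ritov and J.A. Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins Univ. Press, Baltimore.

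Clarke, B.S. and A.R. Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* **36**, 453–471.

Clarke, B.S. and A.R. Barron (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference* **41**, 37–60.

Efroimovich, S.Y. (1980). Information contained in a sequence of observations. *Problems Inform. Transmission* **15**, 24–39.

Haussler, D. and M. Opper (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* **25**, 2451–2492.

Hoffmann, M., J. Rousseau and J. Schmidt-Hieber (2015). On adaptive posterior concentration rates. *Ann. Statist.* **43**, 2259–2295.

Ibragimov, I.A. and R.Z. Hasminskii (1973). On the information in a sample about a parameter. In: *Proc. 2nd Internat. Symp. on Information Theory.* Akadémiai Kiadó, Budapest, 295–309.

Ibragimov, I.A. and R.Z. Hasminskii (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

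Jeffreys, H. (1961). *Theory of Probability.* Oxford Univ. Press, New York.

Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. *Ann. Math. Statist.* **41**, 802–828.

Takeuchi, J. and A.R. Barron (2024). Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929.

van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press, Cambridge.
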